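\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sol}{\mathit{sol}}

\begin{document}

\title{The Price of Multiple Constraint Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MQuAcq and MultiAcq learn all the constraints violated by one example before they generate the next. We call such learners exhaustive. Tsouros and Stergiou showed that MQuAcq, with the usual ways of generating examples, is not query-optimal. We ask how much a better generator can help, and answer this for normalized networks of linear equations modulo $q$ with $k$ variables each, where $q$ and $k$ are fixed. QuAcq learns such a network on $n$ variables with $O(n\log n)$ queries. For composite $q$ we prove that every exhaustive learner needs $\Omega(n^{\gamma(k)})$ expected queries in the worst case, where $\gamma(k)=\lfloor (k+1)^2/4\rfloor/k$. This holds even with randomization, partial examples and unlimited time. We then give a randomized exhaustive learner that asks $O(n^{\gamma(k)}\log^2 n)$ expected queries for every $q$, whereas the usual generators need $\Omega(n^k)$. The exponent is therefore exact for composite $q$. For prime $q$, including the Boolean case, we prove a lower bound with exponent $\gamma(k-1)$. Finally, for every fixed finite-domain language whose relations all have arity $k$, exhaustive learning costs at most a factor $O(n^{k/4}\log^2 n)$ in expected queries.
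\end{abstract}

\section{Introduction}

Interactive constraint acquisition builds a constraint model by asking a user whether complete or partial assignments are acceptable. The cost of the process has two main parts: the queries that the user answers, and the examples that the system generates with a solver.

QuAcq \cite{quacq} extracts one constraint from each negative example. MultiAcq \cite{multiacq} and MQuAcq \cite{ts} stay with the example until they have found all of its minimal violated scopes. Tsouros and Stergiou \cite{ts} show experimentally that this saves most of the generated examples. They obtain further gains from the generator, in particular from the heuristic $\mathit{max}_B$, which may return partial examples. They also point out a weakness. An example can violate many mutually redundant constraints, and MQuAcq learns all of them. On Boolean equalities it may therefore ask quadratically many queries, while $O(n\log n)$ suffice \cite[Propositions 5 and 6]{ts}.

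It is natural to blame the generator, since it tries to violate as many constraints as possible. A more cautious generator could start with small examples and enlarge them only when this looks safe. We study how far \emph{any} generator can improve multiple acquisition.

We consider normalized networks of linear equations modulo $q$ in which every equation has $k$ variables. Boolean equality is an example with $q=k=2$. Put
\[
\gamma(k)=\max_{1\le j\le k}\frac{j(k+1-j)}{k}=\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor .
\]
For $k=1,\dots,6$ its values are $1,\,1,\,4/3,\,3/2,\,9/5,\,2$, and in general it is close to $k/4+1/2$. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering
\caption{Worst-case expected number of queries for normalized networks of $k$-ary equations modulo $q$, with $k,q\ge2$ fixed. The first row is known.}
\label{tab}
\begin{tabular}{|l|l|}
\hline
Learner & Queries\\
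\hline
QuAcq & $O(n\log n)$\\
MQuAcq with $\mathit{max}$ or $\mathit{max}_B$ & $\Omega(n^k)$\\
Any exhaustive learner, $q$ composite & $\Omega(n^{\gamma(k)})$\\
Any exhaustive learner, $q$ prime & $\Omega(n^{\gamma(k-1)})$\\
The exhaustive learner of Section~\ref{sec:alg}, any $q$ & $O(n^{\gamma(k)}\log^2 n)$\\
\hline
\end{tabular}
\end{table}

For Boolean equalities, multiple acquisition can thus be brought within a logarithmic factor of the known lower bound $\Omega(n\log n)$ \cite{quacq}. For larger arities, the exponent of MQuAcq can be divided by almost four as $k$ grows, and no further. A polynomial gap to QuAcq remains for composite $q$ when $k\ge3$, and for every $q$ when $k\ge4$. The lower bound also relates the two costs above. For composite $q$, an exhaustive learner that generates $n^{o(1)}$ examples must ask $n^{k-o(1)}$ queries.

Section~\ref{sec:rel} discusses related work and Section~\ref{sec:back} defines the model. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:alg} presents the matching algorithm, and Section~\ref{sec:gen} adapts it to other languages. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:conc} concludes.

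\section{Related Work}
\label{sec:rel}

Partial queries were introduced with QuAcq \cite{quacq}, and their power on simple languages is studied further in \cite{quacq2}. Bessiere, Carbonnel and Katsirelos \cite{chain} used the length of chains of solution sets to show that many languages can be learned with $O(n\log n)$ queries. The first row of Table~\ref{tab} is an instance of their argument. The lower bounds in these papers concern unrestricted learners, so they cannot separate multiple acquisition from QuAcq.

The closest result to ours is the non-optimality argument of \cite{ts}. It concerns one binary relation and does not exclude a better generator. Other generators have been designed to respect time limits \cite{tqgen}, or to use estimates of which candidates belong to the target \cite{grow,l2l}. Our lower bounds apply to MQuAcq with any of them. They also apply to FastCA \cite{fastca}, viewed as treating one scope at a time. MQuAcq-2 \cite{mq2} deliberately leaves some violated constraints unlearned, so it is outside our model. We know of no earlier lower bound that separates all exhaustive learners from QuAcq.

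We borrow two ideas from the study of hidden hypergraphs. The first is the sampling argument of Angluin and Chen \cite{ac}, which we reproduce as Lemma~\ref{lem:cover}. The second comes from Dell, Lapinskas and Meeks \cite{dlm}, who estimate the number of edges of a $k$-uniform hypergraph with yes/no queries. Their lower bound hides a small set of vertices that lies in many edges, and their algorithm samples vertices at geometrically spaced rates. The exponent $\lfloor k^2/4\rfloor/k$ of our Theorem~\ref{thm:gen} already occurs in their work. In our problem, the learner pays for every edge that it uncovers and must find enough edges to imply all the others. The new steps are a target with $n$ overlapping hidden sets that each carry independent information, and a probing phase that lets one collection of samples serve the whole acquisition.

\section{Background}
\label{sec:back}

\subsection{Networks and queries}

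We follow the notation of \cite{ts}. The set $X$ consists of $n$ variables. The language $\Gamma$ is a fixed set of relations over a fixed finite domain, all of the same arity $k\ge2$. Initially the bias $B$ contains every constraint obtained by applying a relation of $\Gamma$ to $k$ distinct variables, which form its \emph{scope}. The target $C_T$ is a subset of this bias. As in \cite{ts}, it is \emph{normalized}: no two of its constraints have the same scope.

An example $e_Y$ assigns values to a set $Y\subseteq X$. We write $\kappa_C(e_Y)$ for the set of constraints of $C$ that have their scope inside $Y$ and are violated by $e_Y$. A query on $e_Y$ is answered positively if and only if $\kappa_{C_T}(e_Y)=\emptyset$. The learner must output a network $C_L$ with the same solutions as the target, that is, $\sol(C_L)=\sol(C_T)$. Given a negative example, the function \emph{FindScope} returns the scope of a violated constraint after $O(k\log n)$ queries on restrictions of the example \cite{quacq}. Constants in asymptotic notation may depend on $\Gamma$.

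\subsection{Exhaustive learners}

A learner is \emph{exhaustive} if it works in rounds of the following form.
\begin{enumerate}
\item It generates a complete or partial example $e_Y$.
\item It asks one or more queries, each of which assigns only variables of $Y$.
\item It determines $\kappa_{C_T}(e_Y)$, without error, and adds this set to $C_L$.
\end{enumerate}
The example and the queries may depend in any way on earlier answers and on random bits. For the lower bounds, we do not require the example to be accepted by $C_L$, and the final output need only be correct with probability $2/3$ on each target.

When all constraints have the same arity, every violated scope is minimal. Hence MQuAcq is exhaustive with any generator and with either version of \emph{FindScope}. So is MultiAcq without cutoffs.

A constraint is \emph{fresh} in a round if its scope is not contained in the variable set of any earlier generated example.

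\begin{lemma}
\label{lem:cost}
The number of queries in a round is at least the number of fresh constraints in $\kappa_{C_T}(e_Y)$.
\end{lemma}

\begin{proof}
Fix the random bits and let $c$ be such a constraint. Deleting $c$ from $C_T$ changes no answer in earlier rounds, but it changes $\kappa_{C_T}(e_Y)$. It must therefore change an answer in this round. The corresponding query violates $c$ and no other constraint of $C_T$, so different constraints give different queries.
\end{proof}

\subsection{Linear equations}

For $q\ge2$, let $\Gamma_{q,k}$ consist of the relations
\[
a_1x_1+\dots+a_kx_k\equiv a_0 \pmod q,\qquad a_1,\dots,a_k\not\equiv0,
\]
over the domain $\mathbb{Z}_q$.

\begin{lemma}
\label{lem:half}
Let $C$ be a satisfiable network over $\Gamma_{q,k}$. An equation that is not implied by $C$ is violated by at least half of the solutions of $C$.
\end{lemma}

\begin{proof}
The set $\sol(C)$ is a coset of a subgroup $G$ of $\mathbb{Z}_q^n$. The solutions that also satisfy the equation form either the empty set or a coset of a proper subgroup of $G$.
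\end{proof}

Consequently, each negative example generated by QuAcq at least halves $\sol(C_L)$. Each positive one after the first at least doubles the solution set of the remaining bias. So QuAcq generates $O(n)$ examples and asks $O(n\log n)$ queries.

The heuristic $\mathit{max}$ generates only complete examples. The heuristic $\mathit{max}_B$ maximizes $|\kappa_B(e_Y)|$ over all partial examples. If this maximization is exact, its first example is also complete, because every assignment to $k$ variables violates some candidate.

\begin{prop}
An exhaustive learner for $\Gamma_{q,k}$ whose first example is complete asks at least $\frac12\binom nk$ expected queries on some satisfiable target.
\end{prop}

\begin{proof}
Choose $\sigma\in\mathbb{Z}_q^X$ uniformly, and put the equation $\sum_{x\in S}x\equiv\sum_{x\in S}\sigma_x$ on every $k$-set $S$. The first example violates each equation with probability $1-1/q$. Apply Lemma~\ref{lem:cost}.
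\end{proof}

\section{Lower Bounds for Every Generator}
\label{sec:low}

The idea is to hide many small sets of variables, each contained in the scopes of many constraints. The learner has to find these sets. Small examples rarely contain one, and a large example that contains one is expensive.

\subsection{Description of the target}

Let $q=ab$ with $a,b>1$, and fix $j$ with $1\le j\le k$. For every variable $y$, make two choices, all independently:
\begin{itemize}
\item a \emph{core} $Z_y$, uniform among the $M=\binom{n-1}{j-1}$ sets of $j$ variables that contain $y$;
\item a \emph{secret} $\sigma_y$, uniform in $\{0,b\}$.
\end{itemize}
For a $k$-set $S$, let $O(S)=\{y: Z_y\subseteq S\}$, which is a subset of $S$. If $O(S)$ is empty, the target has no constraint on $S$. Otherwise it has the constraint
\begin{equation}
\label{eq:target}
\sum_{y\in O(S)}y\;+\;a\sum_{x\in S\setminus O(S)}x\;\equiv\;\sum_{y\in O(S)}\sigma_y \pmod q .
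\end{equation}
The target is normalized. The assignment $\sigma$ is a solution, because $a\sigma_x\equiv0$ for every $x$. This is why we need a composite modulus: a variable can occur in the equations of other cores without revealing its own secret.

\begin{example}
Let $q=4$, $k=3$ and $j=2$, and suppose that $Z_y=\{y,z\}$. The target contains $y+2z+2x\equiv\sigma_y$ for almost every $x$. Examples with $s$ variables need about $(n/s)^2$ rounds to reach most of the $n$ cores. The first example that contains a given core violates about $s/2$ of its equations or more, in expectation. The two costs $(n/s)^2$ and $ns$ balance at $s=n^{1/3}$, where both are $n^{4/3}$.
\end{example}

\subsection{Analysis}

Run an exhaustive learner on this random target. Let $R$ be its number of rounds and $Q\ge R$ its number of queries. We may assume that $\E[Q]$ is finite.

A core is \emph{covered} once it lies in the variable set of a generated example. The \emph{history} before a round consists of the learner's random bits, together with $Z_y$ and $\sigma_y$ for every $y$ whose core has been covered. Equation~\eqref{eq:target} depends only on the cores inside $S$ and their secrets. So the history determines all answers so far, and also the next example.

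For an uncovered core $Z_y$, the history says only that it is not contained in an earlier example. Call the $j$-sets through $y$ with this property its \emph{possible values}. Given the history, the uncovered cores and their secrets are therefore independent, each core is uniform over its possible values, and each secret is uniform.

\begin{lemma}
\label{lem:all}
The expected number of cores covered by the end of the run is at least $n/3$.
\end{lemma}

\begin{proof}
Suppose that the run ends with an uncovered core, and let $Z_y$ be the first such core. Condition on the final history, on all cores, and on all secrets other than $\sigma_y$. The output is now fixed and $\sigma_y$ is uniform. Changing $\sigma_y$ changes the right-hand side of \eqref{eq:target} for every $S\supseteq Z_y$, so the two possible targets have disjoint, non-empty solution sets. The output is thus correct with probability at most $1/2$. If $\rho$ is the probability that all cores are covered, then $2/3\le\rho+(1-\rho)/2$, and so $\rho\ge1/3$.
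\end{proof}

Fix an integer $s$ with $2k\le s\le n$. A round is \emph{small} if its example has fewer than $s$ variables, and \emph{large} otherwise.

\begin{lemma}
\label{lem:small}
The expected number of cores first covered in small rounds is at most $n/12+12n(s/n)^j\,\E[R]$.
\end{lemma}

\begin{proof}
Call a core \emph{narrowed} once it is uncovered and has fewer than $M/12$ possible values. Fix the random bits, and the cores and secrets of all variables other than $y$. Until $Z_y$ is covered, the learner follows a sequence of examples that does not depend on $Z_y$ or $\sigma_y$. Consider the first point in this sequence at which fewer than $M/12$ possible values remain. The core $Z_y$ can become narrowed only if it is one of these values, which has probability less than $1/12$. So at most $n/12$ cores are ever narrowed, in expectation.

Now condition on the history before a small round with variable set $Y$. Let $Z_y$ be uncovered and not narrowed. It can be covered in this round only if $y\in Y$, and then with probability at most
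\[
\frac{\binom{s-1}{j-1}}{M/12}\le12\,(s/n)^{j-1}.
\]
There are fewer than $s$ choices of $y$. So the round covers at most $12n(s/n)^j$ such cores in expectation. Summing over the rounds proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:large}
If $T$ is the number of cores first covered in large rounds, then $\E[Q]\ge\frac1{2k}\binom{s-j}{k-j}\,\E[T]$.
\end{lemma}

\begin{proof}
Condition on the history before a large round, and on all cores. Suppose that the example $e_Y$ covers $h$ new cores. Each lies in at least $\binom{s-j}{k-j}$ subsets of $Y$ of size $k$. Since $|O(S)|\le k$ for every $S$, at least $\frac hk\binom{s-j}{k-j}$ such subsets contain a new core, and each of them carries a fresh constraint.

The left-hand side of such a constraint has a fixed value under $e_Y$. Its right-hand side includes a secret that is still uniform and independent of the other secrets. So it is violated with probability at least $1/2$. Apply Lemma~\ref{lem:cost} and sum over the rounds.
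\end{proof}

\begin{thm}
\label{thm:low}
Let $q$ be composite, and let $j$ and $s$ be integers with $1\le j\le k$ and $2k\le s\le n$. For every exhaustive learner for $\Gamma_{q,k}$ there is a satisfiable target on which
\[
\E[R]\ge\frac1{144}\Big(\frac ns\Big)^j
\qquad\text{or}\qquad
\E[Q]\ge\frac n{12k}\binom{s-j}{k-j}.
\]
In particular, the learner asks $\Omega(n^{\gamma(k)})$ expected queries on some satisfiable target.
\end{thm}

\begin{proof}
Suppose that the first inequality fails for the random target. Lemmas~\ref{lem:all} and~\ref{lem:small} give $\E[T]\ge n/3-n/12-n/12=n/6$, and Lemma~\ref{lem:large} gives the second inequality. Whichever inequality holds on average also holds for some fixed target.

Since $s\ge2k$, the second bound is $\Omega(ns^{k-j})$. For large $n$, take $s=\lceil2k\,n^{(j-1)/k}\rceil$. Then both $(n/s)^j$ and $ns^{k-j}$ are $\Theta(n^{j(k+1-j)/k})$. As $Q\ge R$, the last claim follows by choosing the best $j$.
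\end{proof}

\begin{cor}
Let $q$ be composite. An exhaustive learner for $\Gamma_{q,k}$ that generates at most $r$ examples in expectation on every target, where $1\le r=o(n)$, asks $\Omega(n^k/r^{k-1})$ expected queries on some target.
\end{cor}

\begin{proof}
Take $j=1$ and $s=\lfloor n/(145r)\rfloor$. The first alternative of Theorem~\ref{thm:low} is then impossible.
\end{proof}

For a prime modulus we keep the secrets on a separate set of variables. This uses up one position in each scope.

\begin{thm}
\label{thm:prime}
For every $q\ge2$, every exhaustive learner for $\Gamma_{q,k}$ asks $\Omega(n^{\gamma(k-1)})$ expected queries on some satisfiable target.
\end{thm}

\begin{proof}
Split $X$ into sets $X_1$ and $X_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and let $1\le j\le k-1$. For $y\in X_1$, let $Z_y$ consist of $y$ and a uniform $j$-subset of $X_2$, and let $\sigma_y$ be uniform in $\{0,1\}$. Put the equation $\sum_{x\in S}x\equiv\sigma_y$ on every $k$-set $S$ with $Z_y\subseteq S\subseteq X_2\cup\{y\}$. This target is normalized. It is satisfied by $\sigma$ on $X_1$ and zero on $X_2$. Call a round small if $|Y\cap X_2|<s$.

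As before, the constraints inside a set depend only on the cores inside it and their secrets. The proof of Lemma~\ref{lem:all} gives at least $n_1/3$ covered cores in expectation. In the proof of Lemma~\ref{lem:small} we now have $M=\binom{n_2}{j}$. At most $n_1/12$ cores are narrowed in expectation, and a small round covers any other uncovered core with probability at most $12(s/n_2)^j$. Hence either $\E[R]\ge(n_2/s)^j/144$ or $\E[T]\ge n_1/6$.

A core first covered in a large round has at least $\binom{s-j}{k-1-j}$ fresh constraints of its own inside the example. Each is violated with probability at least $1/2$. So in the second case $\E[Q]=\Omega(ns^{k-1-j})$. With $s=\lceil2k\,n^{(j-1)/(k-1)}\rceil$, both cases give $\Omega(n^{j(k-j)/(k-1)})$. The best $j$ gives the exponent $\gamma(k-1)$.
\end{proof}

\section{A Matching Algorithm}
\label{sec:alg}

\subsection{RampAcq description}

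Our algorithm, RampAcq, replaces both the generator of MQuAcq and the order in which its function \emph{FindAllCons} asks queries.

The second change is the procedure \emph{Exhaust}$(e_Y)$. It keeps a family $\mathcal F$ of violated scopes already found, initially empty, and a family $\mathcal U$ of undecided scopes, initially all $k$-subsets of $Y$. It chooses a set $W\subseteq Y$ that contains no member of $\mathcal F$ and as many members of $\mathcal U$ as possible, starting with $W=Y$, and asks about $e_W$.
\begin{itemize}
\item If the answer is positive, it removes $\kappa_B(e_W)$ from $B$ and the subsets of $W$ from $\mathcal U$.
\item If the answer is negative, \emph{FindScope} returns a violated scope $S\subseteq W$. The procedure identifies the constraint on $S$ by asking about all assignments to $S$, a constant number of queries. It adds this constraint to $C_L$, removes the other candidates on $S$ from $B$, and moves $S$ from $\mathcal U$ to $\mathcal F$.
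\end{itemize}
This is repeated until $\mathcal U$ is empty.

The generator is shown in Algorithm~\ref{alg}. It restricts a random solution of $C_L$ to a random set of variables, and doubles the sampling rate $p$ from one \emph{stage} to the next. Each stage has a search phase, which samples blindly, and a probing phase, which samples around subsets of the learned scopes. The purpose of probing is to deal with any small set that still lies in many unlearned scopes before the examples grow. The parameters are
\[
K=\lceil n^{\gamma(k)}\rceil,\qquad \alpha=2^{-k-2},\qquad t=\lceil(2k+2)\alpha^{-1}\ln n\rceil .
\]

\begin{algorithm}
\caption{RampAcq}
\label{alg}
\begin{algorithmic}[1]
\State $C_L\gets\emptyset$
\For{$p=2^{-\lceil\log_2 n\rceil},\dots,\frac14,\frac12,1$}
  \State call \emph{Sample}$(\emptyset,p)$ $Kt$ times \Comment{search}
  \State $\mathcal Z\gets$ all subsets of scopes of constraints in $C_L$
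  \For{$Z\in\mathcal Z$} \Comment{probing}
    \State call \emph{Sample}$(Z,p)$ until $t$ consecutive examples are positive
  \EndFor
\EndFor
\While{some constraint of $B$ is not implied by $C_L$}
  \State call \emph{Sample}$(\emptyset,1)$
\EndWhile
\State \Return $C_L$
\Statex
\Procedure{Sample}{$Z,p$}
  \State draw $e$ uniformly from $\sol(C_L)$
  \State $Y\gets Z$, plus each other variable independently with probability $p$
  \State call \emph{Exhaust}$(e_Y)$
  \If{$\sol(C_L)=\emptyset$} stop the algorithm and output $C_L$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first bound the cost of a single round. For a family $H$ of $k$-sets, let $d_H(A)$ be the number of its members that contain $A$.

\begin{lemma}[after Angluin and Chen \cite{ac}]
\label{lem:cover}
Let $\mathcal F$ be a non-empty family of $k$-subsets of $Y$. There is a random set $W\subseteq Y$ with the following property. For each $k$-set $S\subseteq Y$ outside $\mathcal F$, with probability at least $1/(4^{k+1}|\mathcal F|)$, the set $W$ contains $S$ and no member of $\mathcal F$.
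\end{lemma}

\begin{proof}
Write $d=d_{\mathcal F}$. For each set $A$ with $|A|<k$ and $d(A)>0$, put $p_A=(2^{k+1}d(A))^{-1/(k-|A|)}$. Choose one such $A$ with probability proportional to $d(A)$. These weights sum to at most $2^k|\mathcal F|$. Let $W$ contain $A$, and each other variable of $Y$ independently with probability $p_A$.

Given $S$, consider the proper subset $A$ of $S$ with $d(A)>0$ that minimizes $p_A$. The probability that this $A$ is chosen and $S\subseteq W$ is at least $1/(2^{2k+1}|\mathcal F|)$. Every member of $\mathcal F$ meets $S$ in a proper subset. So, given this event, the expected number of members of $\mathcal F$ inside $W$ is at most
\[
\sum_{A'\subsetneq S}d(A')\,p_A^{\,k-|A'|}\le2^k\cdot2^{-k-1}=\tfrac12 .
\]
Hence, with conditional probability at least $1/2$, there is none.
\end{proof}

\begin{prop}
\label{prop:exh}
Let $N=|\kappa_{C_T}(e_Y)|$. Exhaust asks one query if $N=0$, and $O(N\log n)$ queries otherwise. It adds exactly $\kappa_{C_T}(e_Y)$ to $C_L$, removes all other members of $\kappa_B(e_Y)$ from $B$, and removes no constraint of $C_T$.
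\end{prop}

\begin{proof}
The case $N=0$ is clear. Otherwise, there are $N$ negative answers on sets $W$, each followed by $O(\log n)$ queries. By Lemma~\ref{lem:cover} and averaging, each positive answer removes at least a fraction $1/(4^{k+1}N)$ of $\mathcal U$. Initially $|\mathcal U|\le n^k$, so there are $O(N\log n)$ positive answers. At the end, every $k$-subset of $Y$ either lies in a positive restriction of $e_Y$ or has had its constraint identified.
\end{proof}

At any moment, let $H$ be the family of scopes of the target constraints that are not implied by $C_L$. This family can only shrink. For any family $H'$ of $k$-sets, define
\[
w_p(H')=\max_{|A|\le k}\;d_{H'}(A)\,p^{k-|A|}.
\]
This quantity measures how many members of $H'$ tend to appear together in a sample of rate $p$. The next two lemmas use only two facts about the assignment $e$ drawn by \emph{Sample}:
\begin{enumerate}
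\item[(i)] every target constraint violated by $e$ has its scope in $H$;
\item[(ii)] every target constraint with scope in $H$ is violated with probability at least $1/2$.
\end{enumerate}
The first holds because $e$ satisfies $C_L$, and the second is Lemma~\ref{lem:half}.

\begin{lemma}
\label{lem:cheap}
Let $|Z|\le k$, and let $N$ be the number of constraints learned by a call Sample$(Z,p)$. Then $\E[N]\le4^k\,w_p(H)\,\Pr[N>0]$.
\end{lemma}

\begin{proof}
Fix $e$ and a scope $S\in H$. Group the members of $H$ by their intersection with $S\cup Z$. By (i),
\[
\E[N\mid e,\ S\subseteq Y]\le\sum_{A\subseteq S\cup Z,\ |A|\le k}d_H(A)\,p^{k-|A|}\le4^kw_p(H).
\]
Multiply by $\Pr[S\subseteq Y]$, sum over the scopes $S$ violated by $e$, and average over $e$. This gives $\E[N^2]\le4^kw_p(H)\,\E[N]$. The claim follows from the Cauchy--Schwarz inequality $\E[N]^2\le\E[N^2]\Pr[N>0]$.
\end{proof}

During the stage with rate $p$, call a set $Z$ \emph{live} if a call \emph{Sample}$(Z,p)$ made now would, with probability at least $\alpha$, learn a constraint whose scope contains $Z$. For a fixed target, this depends only on the current $C_L$.

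\begin{lemma}
\label{lem:live}
Let $H'$ be any non-empty subfamily of $H$. Every set $Z$ that attains the maximum in $w_p(H')$ is live.
\end{lemma}

\begin{proof}
Put $w=w_p(H')$. In a call \emph{Sample}$(Z,p)$, let $N_0$ count the scopes $S\in H'$ with $Z\subseteq S\subseteq Y$, and let $N_1$ count those among them that $e$ violates. Then $\E[N_0]=w$, and $\E[N_1]\ge w/2$ by (ii). For each $S\in H'$ that contains $Z$,
\[
\E[N_0\mid S\subseteq Y]\le\sum_{Z\subseteq A\subseteq S}d_{H'}(A)\,p^{k-|A|}\le2^kw .
\]
Hence $\E[N_1^2]\le\E[N_0^2]\le2^kw^2$, and $\Pr[N_1>0]\ge\E[N_1]^2/\E[N_1^2]\ge\alpha$.
\end{proof}

By Lemma~\ref{lem:half}, each negative example at least halves $\sol(C_L)$. So a run has at most $L=\lfloor n\log_2q\rfloor+1$ negative examples. We say that a call with rate $p$ is \emph{safe} if $w_p(H)\le2^kK/n$ when it starts.

\begin{prop}
\label{prop:safe}
With probability $1-O(n^{-k})$, every call to Sample is safe.
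\end{prop}

\begin{proof}
Fix a stage with rate $p$, and a set $Z$ with $|Z|\le k$ and $Kp^{|Z|}\ge1$. We bound the probability that the stage is completed and $Z$ is live throughout it.

A call in the search phase has $Z\subseteq Y$ with probability $p^{|Z|}$. Given this event, it is distributed as \emph{Sample}$(Z,p)$. So the probability that $Z$ stays live during the search and no scope containing $Z$ is learned is at most
\[
(1-\alpha p^{|Z|})^{Kt}\le e^{-\alpha t}.
\]
If such a scope is learned, then $Z\in\mathcal Z$ and $Z$ is probed. The probe ends with $t$ consecutive positive examples. These start either at the beginning of the probe or just after a negative example, which gives at most $L+1$ starting points. From each, the probability of $t$ positive examples while $Z$ is live is at most $(1-\alpha)^t$. The probability that we want is therefore at most $(L+2)e^{-\alpha t}=O(n^{-2k-1})$.

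There are $O(\log n)$ stages and $O(n^k)$ sets $Z$. With probability $1-O(n^{-k})$, none of these events occurs. Assume this from now on.

Let $H'$ be the value of $H$ at the end of the stage with rate $p$. We claim that $w_p(H')\le K/n$. This is clear if $H'$ is empty. Otherwise, let $Z$ attain the maximum and put $j=|Z|$. We had $H'\subseteq H$ throughout the stage, so $Z$ was live throughout by Lemma~\ref{lem:live}. Hence $Kp^j<1$, and in particular $j\ge1$. It follows that
\[
w_p(H')\le(np)^{k-j}\le\big(nK^{-1/j}\big)^{k-j}\le K/n,
\]
where the last inequality is equivalent to $K\ge n^{j(k+1-j)/k}$.

Doubling $p$ multiplies $w_p$ by at most $2^k$. So every call of the next stage is safe, as is every call of the final loop. In the first stage $p\le1/n$, and so $w_p(H)\le1\le K/n$.
\end{proof}

\begin{thm}
\label{thm:up}
For all fixed $q,k\ge2$, RampAcq is an exhaustive learner for $\Gamma_{q,k}$. On every normalized target its output is correct, its examples are accepted by $C_L$, and it asks $O(n^{\gamma(k)}\log^2n)$ queries in expectation.
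\end{thm}

\begin{proof}
\emph{Correctness.} By Proposition~\ref{prop:exh}, every round is exhaustive and $C_L\subseteq C_T\subseteq B$ at all times. The algorithm stops only when $C_L$ is unsatisfiable or implies all of $B$. In both cases $\sol(C_L)=\sol(C_T)$. Every example is a restriction of a solution of $C_L$.

\emph{Learned constraints.} Whether a call is safe is determined before it starts. Summing Lemma~\ref{lem:cheap} over the safe calls shows that together they learn at most $8^k(K/n)L=O(K)$ constraints in expectation. An unsafe call occurs with probability $O(n^{-k})$, and a run never learns more than $n^k$ constraints. So the final network satisfies $\E|C_L|=O(K)$.

\emph{Generated examples.} The search phases generate $O(Kt\log n)$ examples. There are $O(|C_L|\log n)$ probes. A probe with $h$ negative examples generates at most $(h+1)t$ examples, so probing generates $O(t(L+|C_L|\log n))$ in total. In each iteration of the final loop, a candidate that is not implied is violated with probability at least $1/2$, and is then learned or removed. Since $|B|=O(n^k)$, this loop has $O(\log n)$ iterations in expectation. Altogether the expected number of examples is $O(K\log^2n)$.

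\emph{Queries.} By Proposition~\ref{prop:exh}, the number of queries is at most the number of examples plus $O(|C_L|\log n)$.
\end{proof}

\section{Other Languages}
\label{sec:gen}

For a general language, a random solution need not satisfy property (ii). We can still use the search phase to simulate the queries of another learner one at a time.

\begin{thm}
\label{thm:gen}
Let $\Gamma$ be a fixed language over a finite domain, with all relations of arity $k$. If normalized networks over $\Gamma$ can be learned with $Q$ queries, then an exhaustive learner can learn them with $O(Q\,n^{\lfloor k^2/4\rfloor/k}\log^2n)$ expected queries.
\end{thm}

\begin{proof}
Consider one query $e_V$ of the given learner. If $C_L$ rejects it, the answer is negative. Otherwise let $H$ be the family of scopes of $\kappa_{C_T}(e_V)$, and put $K=\lceil n^{\lfloor k^2/4\rfloor/k}\rceil$. Run only the search phases of RampAcq, using the fixed assignment $e_V$ and sampling $Y$ from $V$. Stop at the first negative example. The last stage has $Y=V$, so a negative example occurs if and only if $e_V$ is negative. This gives the correct answer after $O(K\log^2n)$ examples.

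Until we stop, $H$ is fixed and satisfies (i) and (ii), so Lemmas~\ref{lem:cheap} and~\ref{lem:live} apply. Consider the first rate $p$, if any, with $w_p(H)>K$. Let $Z$ attain this maximum and put $j=|Z|$. Then $Kp^j\ge1$, since otherwise
\[
w_p(H)\le(nK^{-1/j})^{k-j}\le K,
\]
using $K\ge n^{j(k-j)/k}$. As $Z$ is live, this stage is completed without a negative example with probability at most $e^{-\alpha t}\le n^{-k}$.

Up to and including this stage, or in all stages if there is no such rate, we have $w_p(H)\le2^kK$. There is at most one negative example. By Lemma~\ref{lem:cheap}, the expected number of learned constraints is at most $8^kK+1$. Proposition~\ref{prop:exh} now bounds the expected cost of the simulated query by $O(K\log^2n)$.
\end{proof}

Exhaustive learning thus costs at most a factor $O(n^{k/4}\log^2n)$ for these languages. By Theorem~\ref{thm:low}, it costs a factor $\Omega(n^{k/4-1/2}/\log n)$ for $\Gamma_{4,k}$.

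\section{Discussion}
\label{sec:disc}

\subsection{On skipping redundant constraints}

Our hard targets are highly redundant, so one may try to end a round as soon as $C_L$ is certain to \emph{imply} every violated constraint. This does not avoid Theorem~\ref{thm:low}, provided that three features of MQuAcq are kept: $C_L$ is implied by the target, unsatisfiable targets are allowed, and each query is either a restriction of $e_Y$ or an assignment to $k$ variables of $Y$.

Only Lemma~\ref{lem:cost} needs a new proof. Let $c$ be a fresh violated equation with scope $S$. Since $q\ge3$, we can change its right-hand side to obtain another equation $c'$ that $e_Y$ also violates. If no query of the round has variable set exactly $S$, replacing $c$ by $c'$ changes no answer so far. But $\sigma$ satisfies $C_L$ and violates $c'$, so on the modified target the round ends too early. Each fresh violated constraint therefore still needs its own query.

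\subsection{On the scope of the results}

The lower bounds are unconditional, but they are worst-case statements. They do not conflict with the gains measured in \cite{ts}. RampAcq serves to identify the optimal exponent. Its constants are exponential in $k$, it generates many examples, and we have not evaluated it experimentally.

Three gaps remain. For composite $q$, the bounds differ by a factor $O(\log^2n)$. For prime $q$ and $k\ge3$, we only place the exponent between $\gamma(k-1)$ and $\gamma(k)$. Finally, our upper bounds do not cover languages with several arities.

\section{Conclusion}
\label{sec:conc}

For normalized networks of $k$-ary equations with a composite modulus, the best exhaustive learner asks $n^{\gamma(k)}$ queries, up to logarithmic factors. This is far below the $\Omega(n^k)$ queries of MQuAcq with its usual generators, and for $k\ge3$ it is polynomially above the cost of QuAcq. Tsouros and Stergiou suggested that it may pay to learn only some of the constraints that an example violates. For these languages, that change is necessary to approach the optimal number of queries, however the examples are generated.

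\end{document}
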